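\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\B}{\mathbb{B}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Provably Optimal Online Classifiers for Flat and Curved Boundaries in Hyperbolic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poincar\'e perceptron of Pan, Chien, Tabaghi, Peng and Milenkovic learns a hyperbolic hyperplane with margin $\eps$ from data of hyperbolic radius $\rho$. It must be given a point $p$ of the hyperplane, and its mistake bound $\sinh^2(\rho+d(0,p))/\sinh^2\eps$ is exponential in $\rho$. We weaken the hypotheses of this theorem and sharpen its conclusion. The separator may be any Euclidean sphere or plane in the Poincar\'e ball. This covers hyperplanes, equidistant surfaces, horospheres and metric spheres, which are distinguished by their principal curvature $\kappa\ge0$. We give a new deterministic perceptron that knows neither $p$, $\eps$ nor $\kappa$, spends time linear in the dimension $n$ on each example, and for $\eps\le1\le\rho$ makes
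\[
O\left(\frac{(1-\kappa^2)_+\,e^{2\rho}+\rho}{\eps^2}\right)
\]
mistakes. For horospheres and spheres this dimension-free bound is linear in the radius. The algorithm also tolerates arbitrary label errors. We show that the bound is optimal, and we determine the minimax number of mistakes up to absolute constants in every dimension $n\ge2$ and for every curvature, when $\eps\le1$. For hyperplanes it is $\Theta\big(n\log(1+\sinh^2\rho/(n\sinh^2\eps))\big)$ for all $\eps\le\rho$.
\end{abstract}

\section{Introduction}
Hyperbolic embeddings are a standard way to represent hierarchies, because trees fit into hyperbolic space with little distortion~\cite{sarkar,nickel}. Deep hierarchies lead to embeddings with a large hyperbolic radius $\rho$. The dependence on $\rho$ is therefore a central feature of any learning guarantee for such data.

Pan et al.~\cite[Theorem IV.1]{pan} (see also~\cite{chien}) proved the basic guarantee for online classification in the Poincar\'e ball. Suppose that the data have Euclidean norm at most $R=\tanh(\rho/2)$ and are separated with margin $\eps$ by a hyperplane through a known point $p$. Then their perceptron makes at most
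\begin{equation}\label{eq:old}
\left(\frac{2R_p}{(1-R_p^2)\sinh\eps}\right)^2=\frac{\sinh^2(\rho+d(0,p))}{\sinh^2\eps},\qquad R_p=\frac{\|p\|+R}{1+\|p\|R},
\end{equation}
updates. This bound is exponential in $\rho$, gains nothing from low dimension, and does not apply to the curved boundaries that have since been proposed for hierarchical data~\cite{fan}. How many mistakes are really necessary, and which boundaries force the exponential?

We answer both questions for all \emph{round surfaces}, that is, all surfaces that appear as Euclidean spheres or planes in the Poincar\'e ball. Such a surface has a constant principal curvature $\kappa$, equal to $0$ for hyperplanes and to $1$ for horospheres. Theorem~\ref{thm:main} gives one efficient learner for the whole family, with no reference point and with label errors allowed. In its bound the exponential term carries the factor $(1-\kappa^2)_+$, so that for $\kappa\ge1$ only $O(\rho/\eps^2)$ remains. Theorem~\ref{thm:minimax} gives matching upper and lower bounds that also account for the dimension.

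Our learner does not work in a fixed tangent space. For each class it stores a mass, a mean and a variance. A mistake adds mass at the offending point to the correct class and removes slightly less from the other class. The variances can shrink geometrically, which lets the learner zoom in on a small part of the ball at a cost proportional to the number of scales crossed. The analysis rests on a determinant of the stored moments whose change under an update can be computed exactly.

Section~\ref{sec:related} compares our results with earlier ones, and Section~\ref{sec:review} collects the geometry. Section~\ref{sec:main} presents the algorithm and its guarantee. Section~\ref{sec:optimal} states the minimax bounds. The longer proofs are in the Appendix.

\section{Relevance and Related Work}\label{sec:related}
Table~\ref{tab:compare} shows the size of the improvement.

\begin{table}[h]
\centering
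\caption{Mistake bounds for separable data, up to constants, when $\eps\le1\le\rho$.}\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Separator & Pan et al.~\cite{pan} ($p$ given) & Theorem~\ref{thm:main} & Minimax value in dimension $n$\\ \midrule
Hyperplane & $e^{2\rho+2d(0,p)}/\eps^2$ & $e^{2\rho}/\eps^2$ & $n\log(1+e^{2\rho}/(n\eps^2))$\\
At distance $\beta$ from a hyperplane & not covered & $(e^{2\rho-2\beta}+\rho)/\eps^2$ & Theorem~\ref{thm:minimax}(b)\\
Horosphere & not covered & $\rho/\eps^2$ & $n\log(1+1/(n\eps^2))+\rho\min\{n,\eps^{-2}\}$\\
Metric sphere & not covered & $\rho/\eps^2$ & Theorem~\ref{thm:minimax}(b),(c)\\ \bottomrule
\end{tabular}
\end{table}

Large-margin hyperplanes in hyperbolic space were studied by Cho et al.~\cite{cho} and Weber et al.~\cite{weber}. Counterexamples to the convergence of the perceptron in~\cite{weber} are given in~\cite{pan}. The hyperboloid perceptron of Tabaghi et al.~\cite{tabaghi} needs no reference point. For a hyperplane at distance $D$ from the origin its bound is $\cosh(2\rho)\cosh(2D)/\sinh^2\eps$, which, like~\eqref{eq:old}, can be of order $e^{4\rho}/\eps^2$.

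The closest work on curved boundaries is that of Fan, Yang and Vemuri~\cite{fan}, who introduced a horospherical perceptron loss and SVM. Their analysis concerns geodesic convexity of the loss rather than the number of mistakes. Bhusal et al.~\cite{bhusal} bound the VC dimension of hyperbolic balls, and Ashlagi et al.~\cite{ashlagi} show that balls with a sufficiently large multiplicative margin are learnable in every metric space. In optimization, Criscitiello and Kim~\cite{ck} found that horospherical convexity permits better rates than geodesic convexity, a contrast similar to ours.

Round surfaces become linear after a standard lift to $\R^{n+2}$, so general tools apply to them. Novikoff's theorem~\cite{novikoff} then gives a bound of order $e^{2\rho}/\eps^2$, even for horospheres through the origin. Volume arguments~\cite{maass,gilad} give bounds logarithmic in this quantity but proportional to $n$. To our knowledge, no earlier bound for horospheres or spheres is both dimension-free and polynomial in $\rho$ and $1/\eps$, and the minimax rates have not been determined before.

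Several of our ingredients have precedents. Keeping one nonnegative model per class is the idea of balanced Winnow~\cite{littlestone}. Determinant potentials and logarithmic barriers appear in the simplices method~\cite{yamnitsky}, in metric learning~\cite{davis} and in online linear optimization~\cite{abernethy}. Multiplicative updates on symmetric cones are studied in~\cite{canyakmaz}. We also use weighted majority~\cite{lw}, halving and bisection, and claim no novelty for these steps. Our contributions are the moment update with its analysis, the geometric estimates that make it adapt to curvature, and the matching multiscale lower bound.

\section{Review of Hyperbolic Spaces}\label{sec:review}
Throughout, $\log$ is the natural logarithm and $s_+=\max\{s,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\textbf{The Poincar\'e ball model.} Let $\B=\{x\in\R^n:\|x\|<1\}$ and $\omega(x)=1-\|x\|^2$. Hyperbolic length is Euclidean length weighted by $2/\omega$, and $d$ is the resulting distance. We always take $R=\tanh(\rho/2)$, so $\|x\|\le R$ means $d(0,x)\le\rho$. For $A=(A_0,\bar A)$ and $A'=(A'_0,\bar A')$ in $\R\times\R^n$, put $A*A'=A_0A'_0-\ip{\bar A}{\bar A'}$. The \emph{lift} of $x\in\B$ is
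\[
X=(1+\|x\|^2,\;2x)/\omega(x).
\]
The following facts are standard~\cite{ratcliffe}. The lift identifies $\B$ with $\{X*X=1,\ X_0>0\}$, and $\cosh d(x,x')=X*X'$. The unit-speed geodesics through a point with lift $Q$ are $s\mapsto Q\cosh s+N\sinh s$, where $N*Q=0$ and $N*N=-1$. For a unit vector $\theta$, the point $R\theta$ lifts to $(\cosh\rho,\theta\sinh\rho)$.

\textbf{Round surfaces.} Let $\cQ$ be the span of the functions $1,x_1,\dots,x_n,\|x\|^2$. Its members are exactly the functions
\[
\omega(x)(W*X-\kappa)=(W_0+\kappa)\|x\|^2-2\ip{\bar W}{x}+W_0-\kappa .
\]
The zero set of such a function is a Euclidean sphere or affine hyperplane exactly when $\kappa^2-W*W>0$. A \emph{round surface} is a nonempty intersection of such a set with $\B$. After scaling, it has the form
\begin{equation}\label{eq:surface}
S=\{x\in\B:g(x)=\kappa\},\qquad g(x)=W*X,\qquad W*W=\kappa^2-1,\qquad\kappa\ge0 .
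\end{equation}
Conversely,~\eqref{eq:surface} defines a round surface whenever $\kappa<1$ or $W_0>0$. We call $\kappa$ the \emph{curvature} of $S$. It is invariant under isometries.
\begin{itemize}
\item If $\kappa=0$, then $S$ is a Poincar\'e hyperplane in the sense of~\cite{pan}, and all such hyperplanes arise in this way.
\item If $\kappa=\tanh\beta\in(0,1)$, then $S$ lies at constant distance $\beta$ from a hyperplane.
\item If $\kappa=1$, then $S$ is a horosphere.
\item If $\kappa=\coth r_\kappa>1$, then $S$ is a metric sphere of radius $r_\kappa$ with interior $\{g<\kappa\}$.
\end{itemize}
We set $r_\kappa=\infty$ for $\kappa\le1$. The signed distance $h(x)=\operatorname{sgn}(g(x)-\kappa)\,d(x,S)$ is $1$-Lipschitz.

\begin{lemma}\label{lem:dist}
We have $g=\kappa\cosh h+\sinh h$. In particular, if $\eps\le r_\kappa$ and $|g(x)-\kappa|\ge2\sinh\eps$, then $d(x,S)\ge\eps$.
\end{lemma}

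\textbf{Proof.} Let $Q$ be the lift of a point of $S$ nearest to $x$. The vector $N=\kappa Q-W$ satisfies $N*Q=0$, $N*N=-1$ and $W*N=1$. It is normal to $S$, because tangent vectors of $S$ are orthogonal to both $Q$ and $W$. Hence $X=Q\cosh s+N\sinh s$ with $|s|=d(x,S)$, and $g(x)=\kappa\cosh s+\sinh s$. Along this geodesic $g$ has derivative $1$ at $Q$, and the segment to $x$ does not meet $S$ again. Thus $s=h(x)$. If $|h|<\eps\le r_\kappa$, then $\kappa\le\coth\eps$ and $|g-\kappa|<\sinh\eps+\coth\eps\,(\cosh\eps-1)\le2\sinh\eps$. \hfill$\square$

\section{Classification in Hyperbolic Spaces}\label{sec:main}
\subsection{Classification with Moments}
A \emph{state} is a linear functional $\cL$ on $\cQ$. We store it as the triple
\[
(a_0,a_1,a_2)=\big(\cL(1),\cL(x),\cL(\|x\|^2)\big)\in\R\times\R^n\times\R .
\]
Evaluation at a point is the state $\ev_x=(1,x,\|x\|^2)$. Averaging over the sphere $\|x\|=R$ is the state $\cL_0=(1,0,R^2)$. Put $\Delta=a_0a_2-\|a_1\|^2$, and call $\cL$ \emph{admissible} if $a_0$, $\Delta$ and $a_0-a_2$ are positive. An admissible state has the potential and the score
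\begin{equation}\label{eq:score}
\Phi(\cL)=\Delta\cdot(a_0-a_2),\qquad
\ell_\cL(x)=\frac{a_0\|x\|^2-2\ip{a_1}{x}+a_2}{\Delta}+\frac{\omega(x)}{a_0-a_2}.
\end{equation}
In terms of the mean $\mu=a_1/a_0$ and the variance $\sigma^2=\Delta/a_0^2$, the first fraction equals $(1+\|x-\mu\|^2/\sigma^2)/a_0$. So a small score indicates that $x$ is typical for $\cL$. We also need the function
\[
E(x)=\frac{\omega(x)}{1-R^2}+\frac{\|x\|^2}{R^2},
\]
which belongs to $\cQ$ and is at least $1$ on $\B$. Note that $\cL_0(E)=2$.

\begin{lemma}\label{lem:state}
Let $\cL$ be admissible and $x\in\B$.
\begin{enumerate}
\item[(a)] If $\lambda>-1/\ell_\cL(x)$, then $\cL+\lambda\,\ev_x$ is admissible and $\Phi(\cL+\lambda\,\ev_x)\ge(1+\lambda\ell_\cL(x))\Phi(\cL)$.
\item[(b)] If $F\in\cQ$ is nonnegative on $\B$, then $\cL(F)\ge F(x)/\ell_\cL(x)\ge0$.
\item[(c)] $\Phi(\cL)\le\Phi(\cL_0)\,\cL(E)^3$.
\end{enumerate}
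\end{lemma}

\textbf{Proof.} (a) Let $u,v>0$ be the two fractions in~\eqref{eq:score}. Adding $\lambda\,\ev_x$ multiplies $\Delta$ by exactly $1+\lambda u$, because the terms in $\lambda^2$ cancel. It multiplies $a_0-a_2$ by $1+\lambda v$. Both factors are positive on the interval $\lambda>-1/(u+v)$, and their product is at least $1+\lambda(u+v)$. The mass cannot vanish while $\Delta>0$, so it stays positive on this interval.

(b) Since $\|\mu\|^2<a_2/a_0<1$, the mean is a convex combination of two antipodal points of $\B$ of norm $\sqrt{a_2/a_0}$. Hence every admissible state is a positive combination of two evaluations and is nonnegative on $F$. Apply this to $\cL+\lambda\,\ev_x$ and let $\lambda\downarrow-1/\ell_\cL(x)$.

(c) We have $\Phi(\cL)/\Phi(\cL_0)\le a_0\cdot\frac{a_2}{R^2}\cdot\frac{a_0-a_2}{1-R^2}$. The last two factors are positive, and their sum is $\cL(E)\ge a_0$. \hfill$\square$

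\subsection{The Moment Perceptron}
In round $t$ the learner sees $x_t\in\B$, predicts a label, and is then told $y_t\in\{\pm1\}$.

\begin{assumption}\label{asp}
We have $0<\eps\le\rho$ and $\|x_t\|\le R$ for all $t$. There are a round surface of curvature $\kappa$, with signed distance $h$, and a sign $\iota\in\{\pm1\}$ such that $\iota\,y_th(x_t)\ge\eps$ in all but at most $k$ rounds.
\end{assumption}

We call the exceptional rounds \emph{outliers} and the others \emph{regular}. The condition $\eps\le\rho$ is automatic if both labels occur in regular rounds. The setting of~\cite{pan} is the case $\kappa=0$, $k=0$, with a point of the surface revealed to the learner. Our bounds involve the two quantities
\begin{equation}\label{eq:UV}
U=\sqrt{(1-\kappa^2)_+}\;\frac{\sinh\rho}{\sinh\eps},\qquad V=\frac{\tanh\rho}{\tanh\eps}.
\end{equation}
Always $V\ge1$, and $U\ge V$ when $\kappa=0$. The update rule is given in Algorithm~\ref{alg}.

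\begin{algorithm2e}
\caption{Moment Perceptron}\label{alg}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\Input{Radius $R$, step size $\gamma\in(0,1)$.}
Initialization: $\cL_{+1}=\cL_{-1}=\cL_0$.\;
\For{$t=1,2,\ldots$}{
Receive $x_t$ and compute $\ell_y=\ell_{\cL_y}(x_t)$ for $y=\pm1$.\;
Predict $\hat y_t=+1$ if $\ell_{+1}\le\ell_{-1}$, and $\hat y_t=-1$ otherwise.\;
\If{$\hat y_t\ne y_t$}{
$\cL_{y_t}\leftarrow\cL_{y_t}+\dfrac{\gamma}{(1-\gamma)\ell_{y_t}}\,\ev_{x_t}$, \quad
$\cL_{-y_t}\leftarrow\cL_{-y_t}-\dfrac{\gamma}{(1+\gamma)\ell_{y_t}}\,\ev_{x_t}$.\;}}
\end{algorithm2e}

The \emph{self-tuned moment perceptron} takes a vote among copies of Algorithm~\ref{alg} with different step sizes, as described in Section~\ref{sec:tuning}. If $\rho<1$, it first dilates the data to hyperbolic radius $1$. It is deterministic, its only input is $R$, and it changes only when it errs.

\begin{theorem}\label{thm:main}
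Under Assumption~\ref{asp}, the number $M$ of mistakes of the self-tuned moment perceptron satisfies
\begin{equation}\label{eq:main}
M\lesssim U^2+(1+\rho)V^2+k(U+V).
\end{equation}
If $\kappa=0$, then $M\lesssim U^2+kU$. Each round takes $O(n\log(2+M))$ arithmetic operations.
\end{theorem}

In particular, cycling through a separable finite data set produces a classifier that is correct on all points within this many updates.

To prove the theorem we express the margin in multiplicative form. A \emph{certificate} with margin $\gamma\in(0,1)$ is a pair $f,G\in\cQ$ such that
\begin{equation}\label{eq:cert}
G\ge|f|+E\ \text{ on }\B,\qquad y_tf(x_t)\ge\gamma\,G(x_t)\ \text{ in every regular round.}
\end{equation}
Its \emph{size} is $Z=\cL_0(G)\ge2$. A certificate remains valid for subsequences and for smaller margins. The first lemma shows that the algorithm pays only logarithmically for the size.

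\begin{lemma}\label{lem:oracle}
If there is a certificate with margin $\gamma$ and size $Z$, then Algorithm~\ref{alg} with step size $\gamma$ makes at most $6\gamma^{-2}\log Z+12k/\gamma$ mistakes.
\end{lemma}

\textbf{Proof.} Consider a mistake on $(x,y)$. Then $\ell_{-y}\le\ell_y$. By Lemma~\ref{lem:state}(a) both states stay admissible, $\Phi(\cL_y)$ is multiplied by at least $1/(1-\gamma)$, and $\Phi(\cL_{-y})$ is multiplied by at least $1-\gamma/(1+\gamma)=1/(1+\gamma)$. After $M$ mistakes, therefore,
\begin{equation}\label{eq:lower}
\Phi(\cL_{+1})\Phi(\cL_{-1})\ge(1-\gamma^2)^{-M}\Phi(\cL_0)^2 .
\end{equation}

For an upper bound, put $F_y=G-yf\ge E$ and $\Psi=\cL_{+1}(F_{+1})+\cL_{-1}(F_{-1})$. Initially $\Psi=2Z$. A mistake on $(x,y)$ changes $\Psi$ by
\[
\frac{\gamma}{\ell_y}\left(\frac{F_y(x)}{1-\gamma}-\frac{F_{-y}(x)}{1+\gamma}\right)=\frac{2\gamma\,(\gamma G(x)-yf(x))}{(1-\gamma^2)\ell_y}.
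\]
In a regular round this is at most $0$. In any round, Lemma~\ref{lem:state}(b) bounds the left side by $\frac{\gamma}{1-\gamma}\cL_y(F_y)\le\frac{\gamma}{1-\gamma}\Psi$. Thus $\Psi\le2Z(1-\gamma)^{-k}$ at all times. By Lemma~\ref{lem:state}(b), $\cL_{+1}(E)+\cL_{-1}(E)\le\Psi$. Lemma~\ref{lem:state}(c) now gives
\begin{equation}\label{eq:upper}
\Phi(\cL_{+1})\Phi(\cL_{-1})\le(\Psi/2)^6\,\Phi(\cL_0)^2\le Z^6(1-\gamma)^{-6k}\Phi(\cL_0)^2 .
\end{equation}
Let $\eta=-\log(1-\gamma^2)\ge\gamma^2$. Then $-\log(1-\gamma)=\eta+\log(1+\gamma)\le\eta+\gamma\le2\eta/\gamma$. Comparing~\eqref{eq:lower} with~\eqref{eq:upper} yields $M\eta\le6\log Z+12k\eta/\gamma$, as required. \hfill$\square$

The second lemma, proved in Appendix~\ref{app:cert}, supplies the certificates. Its parameter $K$ may be large, but it increases the margin at the same time as the size.

\begin{lemma}\label{lem:cert}
Let Assumption~\ref{asp} hold with $\rho\ge1$. Then there are $K\ge1$ and a certificate satisfying one of
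\[
\text{(i)}\ \ \frac1\gamma\le\frac{21U}{K},\quad Z\le4K^2;\qquad\qquad
\text{(ii)}\ \ \frac1\gamma\le\frac{21V}{K},\quad Z\le5e^{2\rho}K^2 .
\]
If $\kappa=0$, then (i) can be achieved.
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:main}.} By Lemma~\ref{lem:tuning} below, the vote has the stated running time and makes $O(\gamma^{-2}\log Z+k/\gamma)$ mistakes for every certificate. Let $\rho\ge1$. Since $K^{-2}\log(5K^2)$ is bounded for $K\ge1$, case (i) of Lemma~\ref{lem:cert} gives $O(U^2+kU)$ mistakes, and case (ii) gives $O((1+\rho)V^2+kV)$.

Now let $\rho<1$. The learner replaces $x_t$ by $(R_1/R)x_t$, where $R_1=\tanh(1/2)\in(0.46,0.47)$. If all regular rounds have the same label $y$, then $f=yE$, $G=2E$ is a certificate with $\gamma=1/2$ and $Z=4$, and we are done. Otherwise let $\Sigma$ be the Euclidean sphere or hyperplane containing the separator. On $\{\|x\|\le0.7\}$ we have $2/\omega<4$, so every regular point has Euclidean distance at least $\eps/5$ from $\Sigma$. The dilate of $\Sigma$ separates the dilated regular points, so it meets $\B$ in a round surface. Since $2/\omega\ge2$, the new hyperbolic margin is at least $2R_1\eps/(5R)\ge\eps/(3\rho)$, where we used $R\le\rho/2$. Whatever the new curvature is, the quantities~\eqref{eq:UV} for radius $1$ and margin $\eps/(3\rho)$ satisfy
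\begin{equation}\label{eq:dilate}
U',V'\le3\sinh(1)\,\rho/\eps\le5V,
\end{equation}
because $V\ge\tanh(1)\rho/\eps$. The case already proved gives $O(V^2+kV)$ mistakes. This implies both claims, as $V\le U$ for $\kappa=0$. \hfill$\square$

\subsection{Discussion}
For hyperplanes, $U^2$ is smaller than~\eqref{eq:old} by a factor of at least $e^{2d(0,p)}$, although our learner is not given $p$. For horospheres and $\rho\ge1$, the certificate of Appendix~\ref{app:cert} has $1/\gamma=5+4/\eps$. With this step size and no outliers, Algorithm~\ref{alg} makes at most
\[
6\,(5+4/\eps)^2\log(3+e^{2\rho})
\]
mistakes in every dimension, using $O(n)$ memory and $O(n)$ operations per round. The self-tuned learner is not told $\kappa$, $\eps$ or $k$, so~\eqref{eq:main} holds for the best round surface in hindsight.

Two qualifications apply. Our constants are not optimized, and when $p=0$ is known,~\eqref{eq:old} is better than Theorem~\ref{thm:main} by a constant factor. Also, each copy of Algorithm~\ref{alg} predicts with the sign of a member of $\cQ$, so the learned boundary need not be a hyperplane even when the true one is.

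\subsection{Learning the Step Size and the Radius}\label{sec:tuning}
We use the weighted majority rule of Littlestone and Warmuth~\cite{lw}. Each of $L$ voters starts with weight $1$. When the weighted vote errs, the example is passed to all voters and the weights of the wrong ones are halved. Other rounds are ignored. Each error of the vote removes at least a quarter of the total weight. So if some voter makes at most $M'$ mistakes on every subsequence, the vote makes at most $2.5(M'+\log_2L)$ mistakes.

The self-tuned moment perceptron works in epochs $j=1,2,\dots$. In epoch $j$ it takes this vote among $j$ fresh copies of Algorithm~\ref{alg} with step sizes $2^{-1},\dots,2^{-j}$. The epoch ends after $2^j$ mistakes.

\begin{lemma}\label{lem:tuning}
If there is a certificate with margin $\gamma$ and size $Z$, this procedure makes $M\lesssim\gamma^{-2}\log Z+k/\gamma$ mistakes and takes $O(n\log(2+M))$ operations per round.
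\end{lemma}

\textbf{Proof.} Put $M'=24\gamma^{-2}\log Z+24k/\gamma\ge16\gamma^{-2}$, and let $j$ be least with $2^j\ge6M'$. Epoch $j$ contains a step size in $(\gamma/2,\gamma]$. By Lemma~\ref{lem:oracle}, that copy makes at most $M'$ mistakes on any subsequence. Since $j\ge7$, we have $2.5(M'+\log_2j)<2^j$, so epoch $j$ never ends. Hence $M<2^{j+1}\le24M'$. Finally, epoch $i$ costs $O(ni)$ operations per round and starts only after $2^i-2$ mistakes. \hfill$\square$

When $k=0$, the input $R$ can be dropped as well, at the price of more voters. Predict the first label seen until the other label occurs. This costs at most two mistakes and produces two points at distance at least $2\eps$. The larger of their distances from the origin is some $\rho_1\in[\eps,\rho]$. In epoch $j$, combine each step size with each radius $\rho'$ given by $\sinh\rho'=2^i\sinh\rho_1$, $0\le i<2^j$. A copy votes arbitrarily on points beyond its radius and does not update on them. For some $i\le1+\log_2(\sinh\rho/\sinh\eps)$ we have $\sinh\rho\le\sinh\rho'\le2\sinh\rho$, and using $\rho'$ changes the bounds of Theorem~\ref{thm:main} by a constant factor. This $i$ is $O((1+\rho)V^2)$, and it is $O(U^2)$ for $\kappa=0$. The proof of Lemma~\ref{lem:tuning}, with $j2^j$ voters, then gives the same mistake bounds up to constants.

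\section{Optimal Mistake Bounds in Hyperbolic Spaces}\label{sec:optimal}
Let $\mathfrak M(n,\rho,\eps,\kappa)$ be the least number of mistakes that a deterministic learner, knowing these four parameters, can guarantee under Assumption~\ref{asp} with $k=0$. Write
\[
\Lambda(s)=n\log(1+s/n).
\]

\begin{theorem}\label{thm:minimax}
Let $n\ge2$ and $0<\eps\le\rho$.
\begin{enumerate}
\item[(a)] For hyperplanes,
\[
\mathfrak M(n,\rho,\eps,0)\asymp n\log\left(1+\frac{\sinh^2\rho}{n\sinh^2\eps}\right).
\]
\item[(b)] If $\eps\le1$ and $\rho\le r_\kappa$ (which is automatic for $\kappa\le1$), then
\begin{equation}\label{eq:minimax}
\mathfrak M(n,\rho,\eps,\kappa)\asymp\Lambda(U^2+V^2)+\rho\min\{n,V^2\}.
\end{equation}
\item[(c)] If $\eps\le1$ and $\eps\le r_\kappa<\rho$, then $\mathfrak M(n,\rho,\eps,\kappa)\asymp\mathfrak M(n,r_\kappa,\eps,\kappa)$.
\end{enumerate}
One deterministic learner with input $R$ attains all the upper bounds in (a) and (b). The lower bounds also hold for the expected number of mistakes of randomized learners.
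\end{theorem}

If $\eps>r_\kappa$, no point can lie inside the sphere with margin $\eps$, and the problem is trivial.

For $n\ge U^2+V^2$, the right side of~\eqref{eq:minimax} has order $U^2+(1+\rho)V^2$. So in the ranges (a) and (b), Theorem~\ref{thm:main} with $k=0$ is the best possible dimension-free bound. For horospheres it is optimal as soon as $n\ge\eps^{-2}$. At the other extreme, let $n$ be fixed and $\eps\le1\le\rho$. Then the minimax value is of order $\rho+\log(1/\eps)$ for every $\kappa\le1$, which is exponentially smaller than~\eqref{eq:old}.

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The two terms of~\eqref{eq:minimax} have different origins.
\begin{itemize}
\item On the sphere $\|x\|=R$, round surfaces simulate Euclidean halfspaces with margin of order $1/(U+V)$. This gives the first term.
\item Near the boundary of the ball, a surface with $\kappa$ close to $1$ can hide information at order $\rho$ different scales. Each scale costs order $\min\{n,V^2\}$ mistakes. The difficulty is to keep later scales from destroying the margins of earlier ones.
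\end{itemize}
The upper bound combines the moment perceptron with a halving learner that compares Gaussian measures of polyhedral cones. We make no claim about the running time of that learner.

\section{Conclusion}
We extended the Poincar\'e perceptron guarantee from hyperplanes through a known point to all round surfaces, allowed label errors, and determined the optimal mistake bounds. Exponential dependence on the radius is necessary only when the dimension is high and the curvature of the boundary is below that of a horosphere. We have not determined the optimal rate for curved boundaries with $\eps>1$, or the optimal dependence on the number of outliers.

\appendices

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
If all regular rounds have the same label $y$, take $f=yE$, $G=2E$, $\gamma=1/2$ and $K=1$. Then $Z=4$, so (ii) holds, and so does (i) when $\kappa=0$. Assume from now on that both labels occur in regular rounds. Since $h$ is $1$-Lipschitz and $h\ge-r_\kappa$,
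\begin{equation}\label{eq:h0}
|h(0)|\le\rho-\eps,\qquad\eps\le r_\kappa .
\end{equation}
We may take $\iota=1$, since otherwise we negate $f$. We will use $\coth\rho\le3/2$.

\textbf{A general construction.} Let $\varphi$ and $\psi=A*X+c$ be affine functions of the lift, and let $B,m>0$. Suppose that
\begin{equation}\label{eq:helper}
\psi\ge|\varphi|\text{ on }\B,\qquad\psi\le|\varphi|+2B\text{ for }\|x\|\le R,\qquad y_t\varphi(x_t)\ge m\text{ in regular rounds.}
\end{equation}
Put
\[
f=\frac{\omega\varphi}{B(1-R^2)},\qquad G=\frac{\omega\psi}{B(1-R^2)}+E .
\]
Then $f,G\in\cQ$ and $G\ge|f|+E$. For $\|x\|\le R$ we have $E\le2\omega/(1-R^2)$, and therefore $G\le\omega(|\varphi|+4B)/(B(1-R^2))$. The average of $X$ over $\|x\|=R$ is $(\cosh\rho,0)$. So $(f,G)$ is a certificate with
\begin{equation}\label{eq:params}
\frac1\gamma=1+\frac{4B}{m},\qquad Z=2+\frac{A_0\cosh\rho+c}{B}.
\end{equation}

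\textbf{The case $\kappa<1$.} Write $\kappa=\tanh\beta$ and $T=W\cosh\beta$. Then $T*T=-1$, and $T*X=\sinh(\beta+h(x))$ by Lemma~\ref{lem:dist}. Let $O=(1,0)$ be the lift of the origin, and define
\[
K_0=\sqrt{1+T_0^2}=\cosh(\beta+h(0)),\qquad P=(O+T_0T)/K_0 .
\]
Direct computation gives $P*P=1$, $P*T=0$ and $P_0=K_0$. The vectors $P\pm T$ thus have $*$-square zero and positive zeroth coordinate. They pair positively with every lift, so $P*X\ge|T*X|$ on $\B$. For $\|x\|\le R$ we also have
\[
P*X=\frac{X_0+T_0\,(T*X)}{K_0}\le\frac{\cosh\rho}{K_0}+|T*X| .
\]
Choose
\[
b=\sinh\beta\cosh\eps,\quad\varphi=T*X-b,\quad\psi=P*X+b,\quad B=b+\frac{\cosh\rho}{K_0},\quad m=\cosh\beta\sinh\eps .
\]
The two bounds on $P*X$ give the first two conditions of~\eqref{eq:helper}. The third follows from $\sinh(\beta\pm\eps)=b\pm m$. By~\eqref{eq:params},
\[
\frac1\gamma=1+4\coth\rho\left(\kappa V+\frac U{K_0}\right)\le1+6\kappa V+\frac{6U}{K_0},\qquad Z\le3+\frac{K_0\cosh\rho}{B}.
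\]
Since $B\ge\cosh\rho/K_0$, we get $Z\le4K_0^2$. Also,~\eqref{eq:h0} gives $K_0\le e^\rho\cosh\beta$. Hence $B\ge\sinh\beta+1/(2\cosh\beta)\ge\frac12\cosh\beta$, and $Z\le3+2e^{2\rho}\le5e^{2\rho}$.

If $U/K_0\ge V$, then $1/\gamma\le13U/K_0$, and (i) holds with $K=K_0$. Otherwise $1/\gamma\le13V$, and (ii) holds with $K=1$. If $\kappa=0$, then~\eqref{eq:h0} gives $K_0\le e^{\rho-\eps}\le U$. So $1/\gamma\le7U/K_0$, and (i) holds with $K=K_0$.

\textbf{The case $\kappa\ge1$.} Let $b=\tanh(r_\kappa/2)\in(0,1]$, so that $\kappa=(b+1/b)/2$. By Lemma~\ref{lem:dist},
\[
g-\kappa=b\,(q(h)^2-1),\qquad\text{where }q(s)=\cosh(s/2)+b^{-1}\sinh(s/2).
\]
Choose $\varphi=g-\kappa$, $\psi=\varphi+2b$ and $B=b$. As $\varphi\ge-b$, the first two conditions of~\eqref{eq:helper} hold.

The function $q$ is increasing, and $q(h(x))\ge0$ because $h\ge-r_\kappa$. Moreover $q(\eps)^2\ge1+\eps/b$ and $q(\eps)q(-\eps)\le1$. Therefore $\varphi\ge\eps$ where $h\ge\eps$, and $\varphi\le-b\eps/(b+\eps)$ where $h\le-\eps$. The third condition holds with $m=b\eps/(b+\eps)$.

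By~\eqref{eq:h0}, $b\ge\tanh(\eps/2)\ge\frac12\tanh\eps$ and $W_0=g(0)\le\kappa e^\rho\le e^\rho/b$. Now~\eqref{eq:params} gives
\[
\frac1\gamma=5+\frac{4b}{\eps}\le14\,b\coth\eps\le21\,bV,\qquad
Z=2+\frac{W_0\cosh\rho-\kappa+2b}{b}\le3+\frac{e^{2\rho}}{b^2}.
\]
Thus (ii) holds with $K=1/b$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:minimax}: Upper Bounds}\label{app:upper}
The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$ and $\Lambda(s)\le s$. For $c\ge1$,
\begin{equation}\label{eq:Lambda}
\min\{n,s\}\log(1+c)\le\Lambda(cs)\le\min\{c\Lambda(s),\ \Lambda(s)+n\log c\}.
\end{equation}
The left inequality is clear for $s\ge n$, and follows from concavity of the logarithm for $s<n$. We need a version of the usual halving argument.

\begin{lemma}\label{lem:halving}
There is a deterministic learner on $\R^D$, with no parameters, that has the following guarantee. If $\|z_t\|\le1$ and $y_t\ip{\alpha}{z_t}\ge1$ for all $t$, and $\|\alpha\|^2\le s$, then it makes at most $4D\log(1+s/D)$ mistakes.
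\end{lemma}

\textbf{Proof.} Let $\nu$ be the standard Gaussian measure. The learner keeps the cone $C$ of all $w$ with $y_t\ip{w}{z_t}>0$ in every past round with a mistake. On input $z$ it predicts a label $y$ that maximizes $\nu(\{w\in C:y\ip wz>0\})$. After $M$ mistakes, $\nu(C)\le2^{-M}$.

Let $\Pi$ be the intersection of the slabs $\{w:|\ip{w}{z_t}|<1\}$ over these $M$ rounds. \v{S}id\'ak's inequality~\cite{sidak} states that the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. So $\nu(\Pi)\ge(2/3)^M$. For $0<\tau\le1$ we have $\tau\alpha+\tau\Pi\subseteq C$. By symmetry of $\Pi$ and a change of variables,
\[
\nu(C)\ge e^{-\tau^2\|\alpha\|^2/2}\int_{\tau\Pi}\cosh\ip{\tau\alpha}{w}\,d\nu(w)\ge e^{-\tau^2s/2}\,\tau^D\,\nu(\Pi).
\]
Take $\tau^2=1/(1+s/D)$, for which $\tau^2s\le D\log(1+s/D)$. This gives $(4/3)^M\le(1+s/D)^D$. \hfill$\square$

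\textbf{From certificates to Euclidean margins.} Let $(f,G)$ be a certificate, and put
\[
z(x)=\left(\frac{\omega(x)}{1-R^2},\ \frac{\|x\|^2}{R^2},\ \frac xR\right)\in\R\times\R\times\R^n .
\]
Write $f=\ip{\alpha}{z}$ and $G=\ip{\alpha'}{z}$, so that $Z=\alpha'_1+\alpha'_2$. The inequality $|f|\le G$ extends to the closed ball. At the origin it gives $|\alpha_1|\le\alpha'_1$. Averaged over two antipodal unit vectors, it gives $|\alpha_2|\le\alpha'_2$. For every unit vector $\theta$,
\[
2\ip{\alpha_3}{\theta}=f(R\theta)-f(-R\theta)\le G(R\theta)+G(-R\theta)=2Z .
\]
Hence $\|\alpha\|^2\le2Z^2$. On the data, $\|z\|^2\le2E^2$ and $y_tf\ge\gamma E$. We apply Lemma~\ref{lem:halving} to the features $z/(\sqrt2E)$ and the vector $\sqrt2\alpha/\gamma$, with $D=n+2$. This gives $O(\Lambda(Z^2/\gamma^2))$ mistakes.

\textbf{Parts (a) and (b).} Take the weighted majority vote of this learner and the self-tuned moment perceptron. For every certificate, it makes at most a constant times
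\begin{equation}\label{eq:both}
\min\{\gamma^{-2}\log Z,\ \Lambda(Z^2\gamma^{-2})\}\le\Lambda(\gamma^{-2})+2\min\{n,\gamma^{-2}\}\log Z
\end{equation}
mistakes. To check~\eqref{eq:both}, use the first entry of the minimum if $\gamma^{-2}\le n$, and the second together with~\eqref{eq:Lambda} otherwise.

Let $\rho\ge1$. In case (i) of Lemma~\ref{lem:cert}, $\log Z\le2\log(1+K^2)$. By~\eqref{eq:Lambda},
\[
\min\{n,U^2/K^2\}\log(1+K^2)\le\Lambda(U^2),
\]
so~\eqref{eq:both} is $O(\Lambda(U^2))$. In case (ii), $\log Z\le2\rho+3\log(1+K^2)$, and the same step gives $O(\Lambda(V^2)+\rho\min\{n,V^2\})$.

For $\rho<1$, run both voters on the dilated data, as in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:dilate} and~\eqref{eq:Lambda} the bound is $O(\Lambda(V^2))$, which is $O(\Lambda(U^2))$ if $\kappa=0$. This proves the upper bounds in (a) and (b). The argument did not use $\eps\le1$ or $\rho\le r_\kappa$.

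\textbf{Part (c).} With at most two mistakes the learner obtains two points with opposite labels. One of them lies inside the sphere, and all points with its label are within distance $2r_\kappa$ of it. For each of the two points $x$, form a voter as follows. Beyond distance $2r_\kappa$ from $x$, it predicts the label opposite to that of $x$. Within this distance, it runs the learner above with radius $2r_\kappa$, after an isometry that moves $x$ to the origin. One voter, and hence the weighted vote, obeys the upper bound~\eqref{eq:minimax} at radius $2r_\kappa$. Since $U=0$ and $\tanh(2r_\kappa)\le2\tanh r_\kappa$, that expression is at most $8$ times its value at radius $r_\kappa$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:minimax}: Lower Bounds}\label{app:lower}
Say that the adversary \emph{forces $L$ rounds} if it can choose $L$ points, each depending on the earlier labels, so that all $2^L$ label sequences satisfy Assumption~\ref{asp} with $k=0$. A deterministic learner can then be made to err $L$ times. Under uniformly random labels, any learner errs $L/2$ times in expectation. One round can always be forced, because the sign $\iota$ is free.

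The lower bound in (c) follows from monotonicity in $\rho$. In (b) with $\kappa>1$, we use only points in the ball of half the radius. This changes the right side of~\eqref{eq:minimax} by a factor of at most $8$. So we may assume $\rho\le r_\kappa/2$ and $\eps\le r_\kappa$. We will not use $\eps\le\rho$.

\subsection{One scale}
Put
\[
H^2=\kappa^2\tanh^2\rho+(1-\kappa^2)\sinh^2\rho=\tanh^2\rho\,\big(1+(1-\kappa^2)\sinh^2\rho\big).
\]
For $\kappa\le1$ we have $H^2\ge\max\{\tanh^2\rho,(1-\kappa^2)\sinh^2\rho\}$. For $\kappa>1$ we have $\kappa^2-1=1/\sinh^2r_\kappa\le1/(4\sinh^2\rho)$, so $H^2\ge\frac34\tanh^2\rho$. For a unit vector $u$, the vector $W=(\kappa/\cosh\rho,\ Hu/\sinh\rho)$ defines a round surface of curvature $\kappa$, and
\[
g(R\theta)-\kappa=-H\ip u\theta .
\]
By Lemma~\ref{lem:dist}, the point $R\theta$ has margin at least $\eps$ if $|\ip u\theta|\ge\eta:=2\sinh\eps/H$.

We force $\gtrsim\Lambda(\eta^{-2})$ rounds by bisection. If $\eta>1/8$, one round is enough. Otherwise let
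\[
m=\min\{n-1,\lfloor1/(64\eta^2)\rfloor\}\ge1,\qquad J=\lfloor\log_2(1/(4\eta\sqrt m))\rfloor\ge1 .
\]
Working in $\R^{m+1}\subseteq\R^n$, take $u$ in the direction of $(1,\zeta/\sqrt m)$ with $\zeta\in[0,1]^m$. For $\tau\in[0,1]$, let $\theta$ be the unit vector in the direction of $(-\tau/\sqrt m,e_i)$. Then $\ip u\theta$ has the sign of $\zeta_i-\tau$ and magnitude at least $|\zeta_i-\tau|/(2\sqrt m)$. Perform $J$ bisection steps on each coordinate, and finally let $\zeta_i$ be the midpoint of its remaining interval. Every query then has $|\ip u\theta|\ge2^{-J-2}/\sqrt m\ge\eta$, so $mJ$ rounds are forced. If $m=n-1$, then $m\ge n/2$ and $J\gtrsim\log(1+1/(n\eta^2))$. Otherwise $m\gtrsim\eta^{-2}$. In both cases $mJ\gtrsim\Lambda(\eta^{-2})$.

For $\kappa=0$ we have $\eta=2/U$, which proves (a). For $\eps\le1$ we have $\eta^{-2}\gtrsim U^2+V^2$, which gives the first term of~\eqref{eq:minimax}.

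\subsection{Many scales}
Let $\eps\le1$. It remains to force $\gtrsim\rho\min\{n,V^2\}$ rounds. For $\rho<20$ this follows from the first term and~\eqref{eq:Lambda}. Let $\rho\ge20$. If $\kappa<1-e^{-\rho}$, then
\[
U^2=(1-\kappa^2)V^2\frac{\cosh^2\rho}{\cosh^2\eps}\ge\frac{e^\rho}{10}V^2,
\]
and the claim again follows from the first term and~\eqref{eq:Lambda}. If $\kappa>1$, then $\kappa-1=2/(e^{2r_\kappa}-1)\le e^{-\rho}$. We may therefore assume $|\kappa-1|\le e^{-\rho}$.

For $\xi,c\in\R^{n-1}$ and $z>0$, define
\[
X=\frac1{2z}\big(\|\xi\|^2+z^2+1,\ 2\xi,\ \|\xi\|^2+z^2-1\big),\qquad
W=\left(\frac{\|c\|^2+\kappa^2}2,\ c,\ \frac{\|c\|^2+\kappa^2}2-1\right).
\]
Here $X*X=1$, and $(\xi,z)$ are the upper half-space coordinates of this point. Also $W*W=\kappa^2-1$ and $W_0>0$, so $W$ defines a round surface of curvature $\kappa$.

A \emph{query} $(\xi,\delta)$, where $\|\xi\|\le1/2$ and $20e^{-\rho}\le\delta^2\le1/25$, is the point with $z=\kappa-\sqrt{1-\delta^2}$. Since $|\kappa-1|\le\delta^2/20$, we have $0.45\,\delta^2\le z\le0.56\,\delta^2$. Thus $X_0\le1/z\le\cosh\rho$, so the query lies in the ball of radius $\rho$. Expanding $W*X$ gives
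\begin{equation}\label{eq:query}
g-\kappa=\frac{\|\xi-c\|^2-\delta^2}{2z},\qquad\text{so}\qquad|g-\kappa|\ge0.89\left|\frac{\|\xi-c\|^2}{\delta^2}-1\right| .
\end{equation}
The adversary hides the vector $c$ and uses $J=\lfloor\rho/20\rfloor\ge1$ scales. All queries below have $\|\xi\|\le1/9$ and $10^{-4J-2}\le\delta^2\le1/25$. They are allowed because $10^{-4J-2}\ge20e^{-20J}\ge20e^{-\rho}$.

\textbf{Large margins: $\sinh\eps>1/5$.} Here $V\le6$, so it suffices to force $J$ rounds. Let $c_j=\sum_{i\le j}100^{-i}\sigma_ie_1$ with $\sigma_i\in\{0,1\}$, and let $c=c_J$. In round $j$ use the query $(\xi,\delta)=(c_{j-1},100^{-j}/10)$. If $\sigma_j=0$, then $\|\xi-c\|\le\delta/9$, and $g<1/3$ by~\eqref{eq:query}. If $\sigma_j=1$, then $\|\xi-c\|\ge10\delta$ and $g>3$. By Lemma~\ref{lem:dist}, $|h|<1$ would imply $g=e^h+(\kappa-1)\cosh h\in[1/3,3]$. So $\sigma_j$ selects the label of round $j$, with margin at least $1\ge\eps$.

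\textbf{Small margins: $\sinh\eps\le1/5$.} Let
\[
m=\min\{n-1,\lfloor1/(25\sinh^2\eps)\rfloor\},\qquad\lambda=1/10 .
\]
Then $m\ge1$ and $m\gtrsim\min\{n,V^2\}$. The adversary chooses $\sigma_1,\dots,\sigma_J\in\{\pm1\}^m$ in turn. In $\R^m\subseteq\R^{n-1}$ it sets
\[
c_j=\frac1{\sqrt m}\sum_{l\le j}\lambda^l\sigma_l,\qquad c=c_J .
\]
Given $\sigma_1,\dots,\sigma_{j-1}$, let
\[
\mathcal A_j=\Big\{\sigma\in\{\pm1\}^m:\ \sum_{l<j}2^{l-j}\ip{\sigma_l}{\sigma}^2\le4m\Big\}.
\]
For uniform $\sigma$ the sum has mean less than $m$, so $|\mathcal A_j|\ge\frac342^m$ by Markov's inequality. Sauer's lemma~\cite{sauer} states that a subset of $\{\pm1\}^m$ with more than $\sum_{i<D}\binom mi$ elements realizes all sign patterns on some set of $D$ coordinates. For $D=\lceil m/2\rceil$ this sum is at most $2^{m-1}$. Hence $\mathcal A_j$ realizes all sign patterns on a set $I_j$ of $\lceil m/2\rceil$ coordinates.

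At scale $j$ the adversary presents the queries $(c_{j-1}+\lambda^je_i,\delta_j)$ for $i\in I_j$, where
\[
\delta_j^2=\lambda^{2j}\Big(1+\sum_{a=0}^{J-j}\lambda^{2a}\Big)\in[2\lambda^{2j},\,2.02\lambda^{2j}].
\]
It then picks $\sigma_j\in\mathcal A_j$ whose coordinates on $I_j$ equal the labels of these queries.

We verify that the final surface is consistent with each query. Fix $j$ and $i\in I_j$, let $\xi=c_{j-1}+\lambda^je_i$, and put $v=m^{-1/2}\sum_{a=0}^{J-j}\lambda^a\sigma_{j+a}$. Then $c-\xi=\lambda^j(v-e_i)$, so
\[
\lambda^{-2j}\big(\|\xi-c\|^2-\delta_j^2\big)=-\frac{2\sigma_{j,i}}{\sqrt m}-\frac2{\sqrt m}\sum_{a=1}^{J-j}\lambda^a\sigma_{j+a,i}+\frac2m\sum_{0\le a<a'\le J-j}\lambda^{a+a'}\ip{\sigma_{j+a}}{\sigma_{j+a'}}.
\]
Since $\sigma_{j+a'}\in\mathcal A_{j+a'}$, we have $|\ip{\sigma_{j+a}}{\sigma_{j+a'}}|\le2\sqrt m\,2^{(a'-a)/2}$. The last two terms therefore have total magnitude at most
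\[
\frac1{\sqrt m}\left(\frac{2\lambda}{1-\lambda}+\frac4{1-\lambda^2}\cdot\frac{\sqrt2\lambda}{1-\sqrt2\lambda}\right)<\frac1{\sqrt m}.
\]
By~\eqref{eq:query}, $g-\kappa$ has the sign of $-\sigma_{j,i}$ at this query, and
\[
|g-\kappa|\ge\frac{0.89}{2.02\sqrt m}\ge\frac{2}{5\sqrt m}\ge2\sinh\eps .
\]
By Lemma~\ref{lem:dist}, the whole sequence satisfies Assumption~\ref{asp} with $\iota=-1$ and $k=0$. The adversary has forced $J\lceil m/2\rceil\gtrsim\rho\min\{n,V^2\}$ rounds. Using the better of the one-scale and many-scale strategies proves the lower bound in~\eqref{eq:minimax}. \hfill$\square$

\end{document}
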